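# A Short Proof of the Exact Penalty Principle for Cone-Lipschitz Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye's exact penalty principle compares minimization of a cone-Lipschitz map over a nonempty set $C$ with minimization after a multiple of the distance to $C$ has been added. The ordering cone is convex and pointed, and either $C$ is closed or the cone without its vertex is open. We derive both directions of the principle, under both hypotheses, from one scalar inequality. One assertion of the original statement needs correction: if $C$ is not closed, a penalized minimizer need only lie in the closure of $C$. The same inequality shows that a global error bound function vanishing exactly on $C$ gives an exact penalty for every parameter above the Lipschitz rank, with no closedness or openness assumption.

**Key words:** Exact penalty, vector optimization, cone-Lipschitz map, distance function, error bounds

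**MSC2010 subject classification:** 90C29, 90C30

## 1 Introduction

Exact penalization, which originates with Eremin [5] and Zangwill [7], removes the constraint from the problem

$$(P)\qquad \min\{f(x) : x\in C\}$$

by charging a finite price for violating it. For Lipschitz objectives a suitable price is a multiple of $d_C(x):=\inf_{c\in C}\|x-c\|$, as Clarke showed in [4, Proposition 2.4.3].

**Theorem 1.1 (Clarke)** *Let $X$ be a normed space, $\emptyset\ne C\subset S\subset X$, and let $f:S\to R$ be Lipschitz of rank $L_f$. If $L\ge L_f$, every solution of $(P)$ minimizes $f+Ld_C$ on $S$. If $C$ is closed, $L>L_f$ and $(P)$ has a solution, the two problems have the same solutions.*

Ye [6, Theorem 3.1] extended this result to objectives with values in a space ordered by a cone. Her principle has since been used to obtain optimality conditions [1], and Cheng and Mao [3] generalized it by means of generating spaces of cones. The proof in [6] constructs an approximate projection onto $C$ five times: once for $L=L_f$, and once for each direction of the equivalence under each of the two hypotheses.

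Our purpose is to replace these five arguments by one. A minimizer of either problem supplies a value $w$ on which no feasible point improves. For any such $w$, Lemma 2.1 bounds by $L_fd_C(x)$ the penalty that can be added to $f(x)$ while remaining below $w$. Every assertion then follows by substituting a number into this bound.

The chain of inequalities behind the lemma is the one used by Clarke and Ye. Feasibility is deduced from $Ld_C\le L_fd_C$, as in the proof by Chen, Lu and Pong [2, Lemma 3.1], which treats scalar objectives and closed sets in $R^n$ using exact projections. Our contribution is to formulate the estimate for an arbitrary penalty and an arbitrary unimproved value. The two directions then no longer need separate estimates, and neither projections nor approximation tolerances have to be tracked.

The assertion in [6, Theorems 1.2 and 3.1(ii)] that a penalized minimizer belongs to $C$ even when $C$ is not closed is false (Remark 3.1). Theorem 3.1 below contains all the other assertions of those theorems and replaces this one by membership in the closure. Its scalar form is as follows.

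**Theorem 1.2** *Let $X$ be a normed space, $\emptyset\ne C\subset S\subset X$, let $f:S\to R$ be Lipschitz of rank $L_f>0$, and let $L>L_f$. A point $\bar x\in S$ minimizes $f+Ld_C$ on $S$ if and only if $\bar x\in \operatorname{cl}C$ and $f(\bar x)\le f(c)$ for all $c\in C$.*

Sections 2 and 3 contain the whole proof and use no cited result. Sections 4 and 5 give consequences for error bounds. Only global minimizers are considered.

## 2 Preliminaries

From now on, $X$ and $W$ are normed spaces, $\emptyset\ne C\subset S\subset X$, and $K\subset W$ is a convex cone with $K\cap(-K)=\{0\}$. With the sign convention of [6], we write

$$u\preceq v\iff u-v\in K,\qquad\qquad u\prec v\iff u-v\in K\setminus\{0\}.$$

Convexity of $K$ makes $\preceq$ transitive, and pointedness makes it antisymmetric. Thus $\preceq$ is a partial order with strict part $\prec$, and a chain of inequalities with one strict link is strict.

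**Definition 2.1** *A point $\bar x\in A$ is a global $K$-minimizer of a map $\varphi$ on $A$ if no $x\in A$ satisfies $\varphi(x)\prec\varphi(\bar x)$.*

**Definition 2.2** *A map $f:S\to W$ is $K$-Lipschitz on $S$ of rank $L_f>0$ if, for some unit vector $e\in -K$,*

$$f(y)\preceq f(x)+L_f\|x-y\|e\qquad\forall x,y\in S. \tag{1}$$

We fix such $f$, $L_f$ and $e$. Since $-e\in K\setminus\{0\}$, we have $u+se\prec u+te$ whenever $s<t$. Call $w\in W$ *unimproved* if no $c\in C$ satisfies $f(c)\prec w$.

**Lemma 2.1** *If $w$ is unimproved, then for all $x\in S$ and $t\in R$,*

$$f(x)+te\preceq w\quad\Longrightarrow\quad t\le L_f\,d_C(x). \tag{2}$$

**Proof.** Let $f(x)+te\preceq w$. A point $c\in C$ with $L_f\|x-c\|<t$ would give

$$f(c)\preceq f(x)+L_f\|x-c\|e\prec f(x)+te\preceq w.$$

Hence $t\le L_f\|x-c\|$ for all $c\in C$. Take the infimum over $c$. ■

## 3 Exact penalization for distance function

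**Theorem 3.1 (Global exact penalization for distance function)** *Let $K$ be a convex pointed cone, $\emptyset\neq C\subset S$, and let $f$ satisfy (1). Put $F(x):=f(x)+Ld_C(x)e$. For $\bar x\in S$ consider the statements*

*(a) $\bar x\in\operatorname{cl}C$, and no $c\in C$ satisfies $f(c)\prec f(\bar x)$;*

*(b) $\bar x$ is a global $K$-minimizer of $F$ on $S$.*

*Then the following hold.*

*(i) If $K\setminus\{0\}$ is open and $L\ge L_f$, then (a) implies (b).*

*(ii) If $C$ is closed or $K\setminus\{0\}$ is open, and $L>L_f$, then (a) and (b) are equivalent.*

*When $C$ is closed or $\bar x\in C$, statement (a) says precisely that $\bar x$ is a global $K$-minimizer of $f$ on $C$.*

**Proof.** Assume (a) or (b), and put $w:=F(\bar x)$. Since $F=f$ on $S\cap\operatorname{cl}C$, in either case $w$ is unimproved.

Let $L>L_f$. If $F(x)\preceq w$, then (2) gives $Ld_C(x)\le L_fd_C(x)$, so $d_C(x)=0$. Applied to $x=\bar x$, this yields $\bar x\in\operatorname{cl}C$ and $w=f(\bar x)$, which proves (a). If $C$ is closed, it also shows that any $x$ with $F(x)\prec w$ lies in $C$. Then $f(x)\prec w$, which is impossible, and this proves (b).

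Let $K\setminus\{0\}$ be open and $L\ge L_f$. If $F(x)\prec w$, then $F(x)+\varepsilon e\prec w$ for some $\varepsilon>0$. Now (2) gives $Ld_C(x)+\varepsilon\le L_fd_C(x)$, which is impossible. This proves (b). ■

Theorem 1.2 is the case $W=R$, $K=(-\infty,0]$, $e=1$.

**Remark 3.1** The closure in (a) is the only departure from [6, Theorem 3.1], and it cannot be avoided. Take

$$X=S=W=R,\quad K=(-\infty,0],\quad C=(0,1),\quad f(x)=x,\quad L>L_f=1.$$

Here $K\setminus\{0\}$ is open, and $F$ has the unique minimizer $0\notin C$. More generally, whenever $C$ is not closed relative to $S$, the choice $f\equiv0$ makes every point of $(S\cap\operatorname{cl}C)\setminus C$ a penalized minimizer. The gap in [6] is in the last step of the proof: the existence, for each $\varepsilon>0$, of a value strictly below $F(\bar x)+L\varepsilon e$ does not produce a value strictly below $F(\bar x)$.

Definition 2.6 of [6] does not explicitly require a minimizer on $C$ to belong to $C$, although the proof there sets out to establish this. If membership is dropped altogether, the implication from the penalized problem to the constrained one is true and follows from (b) $\Rightarrow$ (a). The opposite implication then fails, as one sees by taking $C=\{0\}$ and $\bar x=-1$ in the example. If membership is read as $\bar x\in\operatorname{cl}C$, the original theorem holds word for word, by Theorem 3.1.

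## 4 Exact penalization for merit function

As in [6], a *global error bound function* is a function $\psi:S\to R$ such that $\psi\ge d_C$ on $S$ and $\psi(x)=0$ exactly when $x\in C$. The next result recovers [6, Theorem 4.1] and removes the closedness or openness hypothesis from its second part.

**Theorem 4.1 (Global exact penalty for merit function)** *Let $K$, $C$ and $f$ be as in Theorem 3.1, let $\psi$ be a global error bound function, and put $G(x):=f(x)+L\psi(x)e$.*

*(i) If $K\setminus\{0\}$ is open and $L\ge L_f$, every global $K$-minimizer of $f$ on $C$ is a global $K$-minimizer of $G$ on $S$.*

*(ii) If $L>L_f$, the global $K$-minimizers of $f$ on $C$ and of $G$ on $S$ coincide.*

**Proof.** Let $\bar x$ be a minimizer of either problem. Since $G=f$ on $C$, the value $w:=G(\bar x)$ is unimproved.

In case (i), $G(x)\prec w$ would give $G(x)+\varepsilon e\prec w$ for some $\varepsilon>0$. By (2), $L\psi(x)+\varepsilon\le L_fd_C(x)\le L_f\psi(x)$, which is impossible.

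In case (ii), $G(x)\preceq w$ gives $L\psi(x)\le L_fd_C(x)\le L_f\psi(x)$, so $\psi(x)=0$ and $x\in C$. In particular $\bar x\in C$ and $w=f(\bar x)$. Moreover, any $x$ with $G(x)\prec w$ would be a point of $C$ with $f(x)\prec w$. Thus $\bar x$ is a minimizer of both problems. ■

## 5 Exact penalty principle for optimization problems

Let $g:S\to R^m$ and $h:S\to R^n$ be continuous, and put

$$r(x):=\|h(x)\|_1+\|g(x)_+\|_1,\qquad C:=\{x\in S: g(x)\le0,\ h(x)=0\}.$$

For scalar objectives the following result is [6, Theorem 5.3]. A standard compactness argument reduces it to Theorem 4.1.

**Theorem 5.1** *Let $S$ be compact, $C$ nonempty and $K$ a convex pointed cone, and let $f$ satisfy (1). Suppose that each $z\in C$ has a neighborhood in $S$ on which $d_C\le\mu_z r$ for some $\mu_z>0$. Then there is $\hat\rho$ such that, for every $\rho>\hat\rho$, the global $K$-minimizers of $f$ on $C$ and of $f+\rho\, r\,e$ on $S$ coincide.*

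**Proof.** Define $q:=d_C/r$ on $S\setminus C$ and $q:=0$ on $C$. The function $q$ is bounded near each point of $C$ by hypothesis, and near each point of $S\setminus C$ by continuity. Since $S$ is compact, $q\le\mu$ on $S$ for some $\mu>0$. Hence $\mu r$ is a global error bound function, and Theorem 4.1(ii) applies with $L=\rho/\mu$ and $\hat\rho=\mu L_f$. ■
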